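# Tensor Completion with Nonconvex Overlapped Nuclear Norm Regularization: A Unique Critical Point at a Sharp Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex versions of the overlapped nuclear norm work well in low-rank tensor completion. However, the existing guarantee for their critical points assumes restricted strong convexity, and has the same order as the guarantee for the convex regularizer. We prove a stronger result directly in the random sampling model. For the MCP, SCAD and capped-$\ell_1$ penalties, the objective has exactly one critical point. This point has the true ranks and is the global solution of rank-constrained least squares. Its error has the optimal order and an explicit leading constant, and it vanishes without noise.

For a well-conditioned, non-spiky tensor of order $M\ge3$ and side $n$, this takes $O(n^{M-1})$ observations. Regularizing one more unfolding reduces the number to $O(n^{(M+1)/2})$ for odd $M$ and $O(n^{M/2}\sqrt{\log n})$ for even $M$. All three sizes are necessary for any concave penalty whose tuning tolerates a constant-factor change in the noise level.

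## 1. Introduction

Tensor completion estimates a multiway array from a few noisy entries. A standard approach penalizes the nuclear norms of several unfoldings of the tensor (Tomioka et al., 2011). Since the nuclear norm also shrinks the informative singular values, Yao et al. (2022) replaced it with a concave function of the singular values. Their main statistical theorem (in their Section 3.5.3) states that, under restricted strong convexity (RSC), every critical point $\tilde X$ satisfies

$$\|\tilde X-X^*\|_F\le O\Big(\lambda\sum\nolimits_{i=1}^M\sqrt{k_i}\Big).\tag{1}$$

Here $X^*$ is the true tensor, $k_i$ is the rank of its $i$th unfolding, and $\lambda$ is the regularization parameter.

This bound does not explain why the nonconvex regularizer is more accurate. The parameter $\lambda$ must exceed the spectral norm of an $n\times n^{M-1}$ noise matrix. With $m$ observations and noise level $\sigma$, (1) therefore gives a root-mean-square error (RMSE) of order $\sigma\sqrt{n^{M-1}/m}$. Yet a tensor of bounded ranks has only $\mathrm{df}=O(n)$ degrees of freedom.

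In this paper, we close this gap and identify the critical point exactly. The analysis rests on three observations:

- The projections onto the normal spaces of the different unfoldings commute. Hence the penalties jointly remove all noise outside a space of dimension $\mathrm{df}$.
- An RSC inequality adapted to this space holds on the whole feasible set.
- The resulting accuracy is high enough to certify the rank-constrained least-squares solution against every other feasible point.

### Difference with the Existing Guarantee

The table concerns tensors with all sides equal to $n$, bounded entries and noise level, and nonzero singular values of order $n^{M/2}$ in the regularized unfoldings. The penalty is MCP or SCAD.

| | Yao et al. (2022) | This paper |
|---|---|---|
| RSC for the error of a critical point | assumed | proved |
| RMSE | $O(\sigma\sqrt{n^{M-1}/m})$ at best | $O(\sigma\sqrt{\mathrm{df}/m})$ |
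| Error bound without noise | positive | zero |
| Number of critical points | not determined | one |
| Identity of the critical point | not determined | rank-constrained least squares |
| Sample size | depends on the RSC constants | matching upper and lower bounds |

When $m$ exceeds the threshold by a growing factor, our RMSE is $(1+o(1))\sigma\sqrt{\mathrm{df}/m}$.

### Notation

Tensors belong to $\mathbb R^{I_1\times\dots\times I_M}$, with $M\ge3$ and all $I_i\ge2$. Let $N=\prod_iI_i$ and $n=\max_iI_i$. For a nonempty proper subset $S$ of $[M]=\{1,\dots,M\}$, the unfolding $X_{\langle S\rangle}$ is the matrix whose rows are indexed by the modes in $S$. Its longer side is $d_S$, and its spectral norm is $\|X\|_S$.

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the Frobenius, nuclear and entrywise maximum norms. The entrywise product is $\circ$, and the pseudoinverse is $\dagger$.

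The letter $K$ denotes a positive constant that depends only on $M$ and may change between occurrences. The constant $K_0$ in our assumptions also depends only on $M$, and is chosen large after the constants $K$. "With high probability" means with probability at least $1-KN^{-10}$.

## 2. Related Works

### 2.1 Sparse and Low-Rank Matrix Learning

Loh and Wainwright (2015) bounded the error of all stationary points of nonconvex regularized problems. In sparse regression, Loh and Wainwright (2017) proved uniqueness by certifying an oracle estimator, and we follow this strategy. Gui et al. (2016) studied oracle properties for matrices. In the last two works the oracle is fitted on a fixed linear subspace. Our oracle knows only the ranks and must estimate the singular subspaces.

We also borrow four tools from matrix recovery:

- peeling (Negahban and Wainwright, 2012);
- near-isometry of sampling on the tangent space (Candès and Recht, 2009);
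- deterministic sampling inequalities based on a spectral norm (Bhojanapalli and Jain, 2014; Chen and Li, 2019);
- second-order bounds on the distance to the tangent space (Wei et al., 2016).

### 2.2 Low-Rank Tensor Learning

Mu et al. (2014) showed that the convex overlapped norm needs order $n^{M-1}$ Gaussian measurements, and proposed a balanced unfolding instead. The extra unfolding below is their idea.

For nonconvex penalties, the closest work is Yao et al. (2022). Wang et al. (2025) give oracle rates in tensor regression when the parameter lies in a low-dimensional subspace. Xia et al. (2024) and Song et al. (2026) treat penalties based on the tensor SVD, which uses a different notion of rank.

Other estimators complete tensors of bounded rank from $n^{M/2}\,\mathrm{polylog}(n)$ entries, using semidefinite programming or spectral initialization (Barak and Moitra, 2016; Xia et al., 2021; Cai et al., 2022). Li and Ng (2026) give a recent comparison. In particular, Xia et al. (2021) use order $n^{M/2}\log^{M+2}n$ entries to obtain an RMSE of order $(\sigma+\|X^*\|_{\max})\sqrt{n\log n/m}$. They also show that the order $\sqrt{n/m}$ cannot be improved. Stephan and Zhu (2024) obtain weak recovery from $O(n^{M/2})$ entries. Ma and Xia (2024) attain the Cramér–Rao bound for linear forms by debiasing an accurate initial estimate. These results do not describe all critical points of a regularized objective.

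## 3. Statistical Guarantees

### 3.1 Model and Regularizer

The entries of the mask $\Omega$ are independent Bernoulli$(p)$ variables, and $m=pN$. On this mask we observe $O=X^*+\xi$, where $X^*\ne0$. The entries of $\xi$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\Omega$.

Let $\mathbb S$ be a family of nonempty proper subsets of $[M]$. We require that it contains all singletons and that any two members are nested or disjoint, so $|\mathbb S|\le2M$. The problem is

$$\min_{X\in\mathbb B}F(X)=f(X)+\lambda\sum_{S\in\mathbb S}\phi(X_{\langle S\rangle}),\qquad f(X)=\frac1{2p}\|\Omega\circ(X-O)\|_F^2,\tag{2}$$

where $\mathbb B=\{X:\|X\|_{\max}\le C\}$ and $\phi(\mathbf X)=\sum_j\kappa(\sigma_j(\mathbf X))$. When $\mathbb S$ consists of the singletons, (2) is the problem of Yao et al. (2022), up to rescaling.

**Assumption 1.** The function $\kappa$ is concave, nondecreasing and differentiable on $[0,\infty)$. Moreover, $\kappa(0)=0$, $\kappa'(0)=1$, and $\kappa'$ is $(1/\theta)$-Lipschitz.

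This covers the nuclear norm, the log-sum penalty, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). For MCP, $\kappa'(t)=(1-t/\theta)_+$.

The Clarke subdifferential $\partial\phi(\mathbf X)$ consists of the matrices $\sum_jw_j\mathbf u_j\mathbf v_j^\top$, where $\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top$ is an SVD of $\mathbf X$ and $w_j$ is a subgradient of $\kappa(|\cdot|)$ at $\sigma_j$ (Lewis and Sendov, 2005). We identify these matrices with tensors by folding. With $N_{\mathbb B}$ the normal cone of $\mathbb B$, define

$$\eta(X)=\operatorname{dist}\Big(0,\ \nabla f(X)+\lambda\sum\nolimits_S\partial\phi(X_{\langle S\rangle})+N_{\mathbb B}(X)\Big).$$

A point $X\in\mathbb B$ is *critical* if $\eta(X)=0$. Every local minimizer is critical.

### 3.2 Combining the Unfoldings

Let $k_S=\operatorname{rank}X^*_{\langle S\rangle}$, and let $\mathbb M=\{X:\operatorname{rank}X_{\langle S\rangle}\le k_S\text{ for all }S\in\mathbb S\}$. We abbreviate the subscript $\{i\}$ to $i$.

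Take a reference tensor $Y$ whose ranks equal the $k_S$. For a nonempty proper subset $A$ of $[M]$, let $\mathbf P_A$ be the orthogonal projector onto the column space of $Y_{\langle A\rangle}$. Let $P_A$ be the operator on tensors that multiplies the $A$-unfolding by $\mathbf P_A$. Set $P_\emptyset=I$ and $\bar P_A=I-P_A$. Define

$$Q_S=\bar P_S\bar P_{S^c},\qquad \mathbb T=\bigcap_{S\in\mathbb S}\ker Q_S,\qquad \nu(D)=\sum_{S\in\mathbb S}\|(Q_SD)_{\langle S\rangle}\|_*,$$

and let $\Pi$ be the orthogonal projector onto $\mathbb T$. This is the tangent space of the Tucker or hierarchical format (Uschmajew and Vandereycken, 2013), but we prove the properties that we need.

Unless stated otherwise, the reference tensor is $X^*$. For this choice, put $\mathrm{df}=\dim\mathbb T$ and

$$\gamma_S=\sqrt{\frac{d_S}p}+\frac{\sqrt{\log N}}p,\qquad \gamma=\sqrt{\frac{\mathrm{df}}p}+\min\Big\{\max_{S\in\mathbb S}\gamma_S,\ \min_{L\in\mathbb S}\sqrt{2k_L}\,\gamma_L\Big\}.$$

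According to which expression attains the minimum, let $\|G\|_\diamond$ denote either $\max_{S\in\mathbb S}\|G\|_S$ or $\sqrt{2k_L}\|G\|_L$.

**Proposition 1.** *For every reference tensor $Y$, the following hold.*

*(a) For all $G$ and $D$, we have $\|D-\Pi D\|_F\le\nu(D)$ and $|\langle G,D-\Pi D\rangle|\le\|G\|_\diamond\,\nu(D)$.*

*(b) $\mathbb T$ is a sum of linear subspaces, each containing $Y$ and contained in $\mathbb M$.*

*(c) Every $Z\in\mathbb T$ equals $P_1\cdots P_MZ+\sum_i\bar P_iZ$, and $\bar P_iZ$ is fixed by $P_j$ for all $j\ne i$.*

*(d) We have $n\le\dim\mathbb T\le\prod_ik_i+\sum_ik_i(I_i-k_i)$, and $\dim\mathbb T\le2k_Sd_S$ for all $S\in\mathbb S$.*

By (a), one balanced unfolding is enough to control the noise in all directions orthogonal to $\mathbb T$.

### 3.3 Restricted Strong Convexity

Write $E=\Omega/p-1$ and $\Xi=\Omega\circ\xi/p$. Then

$$\begin{aligned}\nabla f(X^*+\Delta)&=\Delta+E\circ\Delta-\Xi,\\ f(X^*+\Delta)-f(X^*)&=\tfrac12\|\Delta\|_F^2+\tfrac12\langle E,\Delta\circ\Delta\rangle-\langle\Xi,\Delta\rangle.\end{aligned}\tag{3}$$

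The analysis has two scales,

$$\rho=(C+\sigma)\sqrt{\mathrm{df}/p}\qquad\text{and}\qquad\Lambda=(C+\sigma)\gamma\ge\rho .$$

The next lemma controls the random terms in (3), and replaces the RSC assumption.

**Lemma 2.** *With high probability, every $\Delta$ with $\|\Delta\|_{\max}\le2C$ satisfies*

$$|\langle E,\Delta\circ\Delta\rangle|+|\langle\Xi,\Delta\rangle|\le\tfrac14\|\Delta\|_F^2+K\Lambda\,\nu(\Delta)+K\rho^2 .$$

### 3.4 Main Results

**Assumption 2.** $X^*\in\mathbb B$, $\lambda\ge K_0\Lambda$ and $\theta\ge K_0\lambda$.

The first theorem needs neither incoherence nor a lower bound on the singular values.

**Theorem 3.** *Under Assumptions 1 and 2, with high probability every $X\in\mathbb B$ satisfies*

$$\|X-X^*\|_F\le K\rho+2\lambda b+2\eta(X),\qquad b=\sum_{S\in\mathbb S}\Big(\sum_{j\le k_S}\kappa'\big(\sigma_j(X^*_{\langle S\rangle})\big)^2\Big)^{1/2}.$$

*Proof (outline; see Appendix A.3).* Test the first-order condition against $X-X^*$. The penalty contributes $\lambda\nu(X-X^*)$, which absorbs the middle term in Lemma 2. ∎

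Since $\rho\le\lambda$ and $b\le\sum_S\sqrt{k_S}$, Theorem 3 always gives a bound of the form (1). The dependence of $\Lambda$ on $C$ comes from proving RSC rather than assuming it. If $\kappa$ is flat at the true nonzero singular values, then $b=0$ and $\lambda$ disappears from the bound.

In that case much more is true. Let $s>0$ be a lower bound on the nonzero singular values of $X^*_{\langle S\rangle}$ for all $S\in\mathbb S$. Define

$$\chi=\frac{(C+\sigma)\sqrt N}{s},\qquad\beta_i=I_i\max_j\|\mathbf P_i\mathbf e_j\|_2^2,\qquad\beta=\prod_i\beta_i .$$

The parameter $\chi\ge1$ combines spikiness, conditioning and relative noise, and $\beta\ge1$ measures coherence. We have $k_S\le\chi^2$, because $k_Ss^2\le\|X^*\|_F^2$. We also have $\beta_i\le\chi^2$, because $\mathbf P_i=X^*_{\langle i\rangle}(X^*_{\langle i\rangle})^\dagger$.

**Theorem 4 (main theorem).** *Let Assumptions 1 and 2 hold. Suppose that $\|X^*\|_{\max}\le C/2$, $\kappa'(s/2)=0$ and*

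$$m\ge K_0\,\beta\chi^2\,n\,\mathrm{df}.\tag{4}$$

*Then the following hold with high probability.*

*(a) The loss $f$ has a unique minimizer $\hat X$ over $\mathbb M\cap\mathbb B$. Its ranks equal the $k_S$, and it is the only critical point of (2).*

*(b) Every $X\in\mathbb B$ satisfies $\|X-\hat X\|_F\le K\eta(X)$.*

*(c) We have $\|\hat X-X^*\|_{\max}\le s/(2\sqrt N)$. With $\varepsilon=\Lambda/s+\sqrt{\log N/\mathrm{df}}$,*

$$\|\hat X-X^*-\Pi\Xi\|_F+\Big|\,\|\hat X-X^*\|_F-\sigma\sqrt{\mathrm{df}/p}\,\Big|\le K\varepsilon\,\sigma\sqrt{\mathrm{df}/p}.$$

*In particular, $\hat X=X^*$ when $\sigma=0$.*

*Proof (outline; see Appendix A.4).* There are three main steps.

- Any rank-constrained minimizer $\hat X$ is within $K\rho$ of $X^*$. By (4), it is then incoherent and interior to $\mathbb B$.
- Its gradient is orthogonal to its own tangent space, and is small enough to be absorbed by the penalty.
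- By Theorem 3, nearly critical points are within $K\rho$ of $\hat X$. On this scale RSC holds without an additive error, which gives (b) and uniqueness. ∎

Since $\varepsilon\le K$, the RMSE is always at most $K\sigma\sqrt{\mathrm{df}/m}$. The quantity $\sigma^2\mathrm{df}/p$ is the Cramér–Rao bound for the squared error in the linear model where $\mathbb T$ is known. Thus, as $\varepsilon\to0$, the estimator loses nothing to first order by not knowing $\mathbb T$.

### 3.5 Dependencies on Noise Level and Number of Observations

The conditions on $\lambda$ and $\theta$ can be met at an explicit sample size.

**Corollary 5.** *Let $\|X^*\|_{\max}\le C/2$, and use MCP with $\theta=s/2$ and $\lambda=\theta/K_0$. There is a constant $K_1$, depending only on $M$, such that Theorem 4 applies whenever, for some $L\in\mathbb S$,*

$$m\ge K_1\Big(\chi^2k_Ld_L+\chi\sqrt{k_LN\log N}+\beta\chi^2n\,\mathrm{df}\Big).\tag{5}$$

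*The same tuning is valid for every smaller noise level. If $N\to\infty$ and the ratio of the two sides of (5) diverges, then $\varepsilon\to0$.*

Suppose that all $I_i=n$ and $\chi=O(1)$. Then (5) gives the following orders.

| Regularized unfoldings | Sample size |
|---|---|
| singletons | $n^{M-1}$ |
| singletons and $\{1,\dots,\lfloor M/2\rfloor\}$, $M$ odd | $n^{(M+1)/2}$ |
| singletons and $\{1,\dots,M/2\}$, $M$ even | $n^{M/2}\sqrt{\log n}$ |

At the last sample size, every unfolding has empty rows or columns with probability tending to one. No unfolding can then be completed using its matrix rank alone, yet (2) recovers the tensor exactly when $\sigma=0$.

These orders are necessary, even if the penalty is chosen after seeing the data.

**Theorem 6.** *There is a constant $c>0$, depending only on $M$, with the following property. Let all entries of $X^*$ equal $1$, let $C\ge2$ and $\sigma\ge1/c$, and put $d=\min_{S\in\mathbb S}d_S$. Suppose that*

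$$n\le m\le c\big(\sigma^2d+\sigma\sqrt{N\log N}\big).$$

*With probability tending to one as $N\to\infty$, at least one of the following holds for every $\lambda\ge0$ and every concave nondecreasing $\kappa$ with $\kappa(0)=0$ and $\kappa'(0)=1$:*

*(i) No critical point $X$ of (2) satisfies $\|X-X^*\|_{\max}<1$.*

*(ii) For every $t\in[0,c]$, the zero tensor is critical when $O$ is replaced by $X^*+t\xi$.*

For this instance with equal sides and $C=2$, we have $s=\sqrt N$, $\chi=2+\sigma$, $\beta=k_L=1$ and $d\ge n^2$. So (5) has the order $\sigma^2d+\sigma\sqrt{N\log N}$, and above it Theorem 4 excludes both (i) and (ii). The two bounds therefore match in $n$ and $\sigma$, including the logarithm. The lower bound concerns tunings that must work at both noise levels $\sigma$ and $c\sigma$. It does not address a tuning designed for a single noise level.

### 3.6 Convergence Properties

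Theorem 4(b) is a global error bound. By the standard argument (Luo and Tseng, 1993), it gives linear convergence.

**Corollary 7.** *On the event of Theorem 4, take any $X_0\in\mathbb B$ and let*

$$X_{t+1}=\arg\min\nolimits_{X\in\mathbb B}\ F(X)+\tfrac12\|X-X_t\|_F^2 .$$

*Each subproblem is strongly convex, and $\|X_t-\hat X\|_F^2\le Ke^{-t/K}\big(F(X_0)-F(\hat X)\big)$ for $t\ge1$.*

Thus, logarithmically many convex programs approximate the global rank-constrained least-squares solution, from any starting point and without knowledge of the ranks.

## 4. Extensions

### 4.1 The Capped-$\ell_1$ Penalty

The theorem of Yao et al. (2022) excludes the nondifferentiable capped-$\ell_1$ penalty, which performs well in their experiments. Our result extends to it.

**Proposition 8.** *Theorem 4 remains true for $\kappa(t)=\min(t,4\theta)$ if Assumption 1 and the condition $\kappa'(s/2)=0$ are replaced by $s\ge16\theta$.*

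### 4.2 Unequal Weights

Separate weights for the unfoldings cannot lower the polynomial order of the sample size.

**Proposition 9.** *Theorem 6 holds with arbitrary weights $\lambda_S\ge0$ in place of $\lambda$, if its condition on $m$ is replaced by $N\log N/d\le m\le c\sigma^2d$.*

## 5. Conclusion

Above a sharp sample size, the nonconvex overlapped nuclear norm objective has a single critical point. That point is the rank-constrained least-squares estimator, and its squared error is smaller than the previous bound by a factor of order $n^{M-2}$.

Some limitations remain. The dependence of (5) on ranks and coherence is not claimed to be optimal. An added unfolding must also have large nonzero singular values. For odd $M$, other estimators need fewer observations, and Theorem 6 shows that this gap belongs to the regularizer. Finally, our results concern (2) itself, and not the proximal-average approximation minimized by the solver of Yao et al. (2022).

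## Appendix A. Proofs

We use symmetrization, contraction, and Gaussian and convex Lipschitz concentration (Boucheron et al., 2013), together with three published inequalities.

**(T1)** (Bandeira and van Handel, 2016, Theorem 3.1.) Let a fixed $0/1$ matrix with $N$ entries have at most $h$ ones in each row and column. Its entrywise product with a standard Gaussian matrix has expected spectral norm at most $K(\sqrt h+\sqrt{\log N})$.

**(T2)** (Adamczak, 2008, Theorem 4.) Let $Z=\sup_g|\sum_ig(x_i)|$, where the $x_i$ are independent, the class is countable, and $\mathbb Eg(x_i)=0$. Put $v=\sup_g\sum_i\mathbb Eg(x_i)^2$ and $B=\|\max_i\sup_g|g(x_i)|\|_{\psi_1}$. Then
$$\mathbb P(Z\ge2\mathbb EZ+t)\le e^{-t^2/(3v)}+3e^{-t/(KB)}.$$

**(T3)** (Tropp, 2012.) Let $\mathbf A_i$ be independent centered symmetric $q\times q$ matrices with $\|\mathbf A_i\|\le B$ and $\|\sum_i\mathbb E\mathbf A_i^2\|\le v$. Then
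$$\mathbb P\Big(\big\|\textstyle\sum_i\mathbf A_i\big\|\ge t\Big)\le2q\,e^{-t^2/(2v+2Bt/3)}.$$

### A.1 Proposition 1

Operators $P_A$ and $P_B$ commute when $A$ and $B$ are disjoint. Also,

$$\operatorname{range}P_A\subseteq\operatorname{range}P_B\qquad\text{when }B\subseteq A.\tag{6}$$

Indeed, $P_BY=Y$, so each column of $Y_{\langle A\rangle}$ is fixed by $\mathbf P_B$ acting on the modes in $B$.

**(a)** Let $A$ and $B$ be disjoint and nonempty. By (6), $\bar P_{A^c}\bar P_B=\bar P_B$ and $\bar P_A\bar P_{B^c}=\bar P_A$. Hence $Q_AQ_B=Q_A\bar P_B=\bar P_A\bar P_B$. The last operator is self-adjoint, so

$$Q_AQ_B=Q_BQ_A,\qquad(I-Q_B)Q_A=P_BQ_A.\tag{7}$$

We have $Q_S=Q_{S^c}$, and two nested sets become disjoint when the larger is complemented. Thus all $Q_S$ with $S\in\mathbb S$ commute.

List the members of $\mathbb S$ as $S_1,S_2,\dots$, starting with $L$ if $\|\cdot\|_\diamond=\sqrt{2k_L}\|\cdot\|_L$. The orthogonal projectors $R_j=Q_{S_j}\prod_{l<j}(I-Q_{S_l})$ satisfy $\sum_jR_j=I-\Pi$ and $R_j=R_jQ_{S_j}$. This gives the first inequality, and also

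$$|\langle G,D-\Pi D\rangle|\le\sum_j\|R_jG\|_{S_j}\,\|(Q_{S_j}D)_{\langle S_j\rangle}\|_* .$$

By repeated use of (7), $R_j$ is a product of $Q_{S_j}$ and operators $P_B$ with $B\subseteq S_j$ or $B\subseteq S_j^c$. Each factor multiplies the $S_j$-unfolding by orthogonal projectors, so $\|R_jG\|_{S_j}\le\|G\|_{S_j}$. If $S_1=L$ and $j>1$, we also have

$$\|R_jG\|_{S_j}\le\|(I-Q_L)G\|_F\le\sqrt{2k_L}\|G\|_L .$$

The last step holds because $(I-Q_L)G=P_LG+\bar P_LP_{L^c}G$ is an orthogonal sum of two terms whose $L$-unfoldings have rank at most $k_L$. For either choice of the norm, $\|R_jG\|_{S_j}\le\|G\|_\diamond$.

**(b)** Let $S\in\mathbb S\cup\{[M]\}$. Its children $A_1,\dots,A_q$ are the maximal members of $\mathbb S$ strictly inside $S$. They partition $S$, except that a singleton has no children. Put

$$\mathbb L_S=\operatorname{range}(P_{S^c}P_{A_1}\cdots P_{A_q}).$$

This subspace contains $Y$. For any $S'\in\mathbb S$, one of $S'$ and its complement, say $B$, lies within one of the sets $S^c,A_1,\dots,A_q$. By (6), every $Z\in\mathbb L_S$ is fixed by $P_B$. Hence $Q_{S'}Z=0$ and $\operatorname{rank}Z_{\langle S'\rangle}\le k_{S'}$. So $\mathbb L_S\subseteq\mathbb T\cap\mathbb M$.

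Conversely, let $Z\in\mathbb T$ and $A\in\mathbb S$. Since $Q_AZ=0$, we have $\bar P_AZ=\bar P_AP_{A^c}Z$. By (6), this tensor is fixed by $P_B$ for every $B$ disjoint from $A$. For $|S|>1$, the identity $I-P_{A_1}\cdots P_{A_q}=\sum_jP_{A_1}\cdots P_{A_{j-1}}\bar P_{A_j}$ therefore gives

$$P_{S^c}Z=P_{S^c}P_{A_1}\cdots P_{A_q}Z-\sum_jP_{A_j}P_{A_j^c}Z+\sum_jP_{A_j^c}Z .$$

The first term and the first sum lie in $\mathbb L_S$. For a singleton $S$, the tensor $P_{S^c}Z$ itself lies in $\mathbb L_S$. By induction on $|S|$, every $P_{S^c}Z$ lies in the sum of these subspaces. Taking $S=[M]$ proves (b).

**(c)** Apply the same telescoping identity to the partition of $[M]$ into singletons.

**(d)** The space $\mathbb T$ contains $\mathbb L_{\{i\}}$, which has dimension $I_ik_i\ge I_i$. In (c), $\bar P_iZ$ lies in the range of $\bar P_iP_{\{i\}^c}$, which has dimension $k_i(I_i-k_i)$. Finally, $\dim\ker Q_S\le2k_Sd_S$. ∎

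### A.2 Lemma 2

Let $R$ be the tensor obtained by multiplying the entries of $\Omega/p$ by independent random signs.

**Lemma 10.** *For every nonempty proper $S\subset[M]$, we have $\mathbb E\|R\|_S\le K\gamma_S$ and $\mathbb E\|\Xi\|_S\le K\sigma\gamma_S$. With high probability, $\|E\|_S\le K\gamma_S$ and $\|\Xi\|_S\le K\sigma\gamma_S$ for all such $S$. The same bounds hold with $\|\cdot\|_\diamond$ and $\gamma$ in place of $\|\cdot\|_S$ and $\gamma_S$.*

*Proof.* Let $h$ be the largest row or column sum of $\Omega_{\langle S\rangle}$. Then $\mathbb Ee^h\le Ne^{2pd_S}$. So $h\le K(pd_S+\log N)$, both in expectation and with high probability. Conditionally on $\Omega$, (T1) and Gaussian concentration give the bounds for $\Xi$.

Write a standard Gaussian variable as its sign times its modulus. Jensen's inequality then gives the bound for $R$ from (T1).

Symmetrization gives $\mathbb E\|E\|_S\le2\mathbb E\|R\|_S$. The function $p\|E\|_S$ is convex and $1$-Lipschitz in $\Omega$, so it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. A union bound over at most $2^M$ sets finishes the proof. ∎

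*Proof of Lemma 2.* Let $a$ be a large constant depending only on $M$, and put $q(\Delta)=\|\Delta\|_F^2+a\Lambda\nu(\Delta)$. For $u\ge a\rho$, let $Z_1(u)$ and $Z_2(u)$ be the suprema of $|\langle E,\Delta\circ\Delta\rangle|$ and $|\langle\Xi,\Delta\rangle|$ over

$$\{\Delta:\|\Delta\|_{\max}\le2C,\ q(\Delta)\le u^2\}.$$

On this set, Proposition 1(a) gives, for every $G$,

$$|\langle G,\Delta\rangle|\le u\|\Pi G\|_F+\|G\|_\diamond\,u^2/(a\Lambda).$$

By symmetrization and contraction, $\mathbb EZ_1(u)\le KC\,\mathbb E\sup|\langle R,\Delta\rangle|$. Moreover, $\mathbb E\|\Pi R\|_F^2=\mathrm{df}/p$ and $\mathbb E\|\Pi\Xi\|_F^2=\sigma^2\mathrm{df}/p$. With Lemma 10, we obtain for $j=1,2$ and large $a$

$$\mathbb EZ_j(u)\le K(\rho u+u^2/a)\le u^2/128 .$$

Apply (T2) to a countable dense subset, with $t=u^2/64$. For both processes,

$$v\le4(C+\sigma)^2u^2/p,\qquad B\le K(C+\sigma)^2\sqrt{\log N}/p .$$

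Hence, at $u_l=2^la\rho$, the inequality $Z_1(u_l)+Z_2(u_l)\le u_l^2/16$ fails with probability at most

$$8\exp\big(-4^la^2\,\mathrm{df}/(K\sqrt{\log N})\big).$$

Since $\mathrm{df}\ge n\ge(\log N)^{3/2}/K$, these probabilities sum over $l\ge0$ to at most $KN^{-10}$ when $a$ is large.

Given $\Delta$, take the least $l\ge0$ with $q(\Delta)\le u_l^2$. Then $u_l^2\le4q(\Delta)+a^2\rho^2$, which proves the lemma. ∎

### A.3 Theorem 3

For matrices $\mathbf X$ and $\mathbf Y$, write $\mathbf D=\mathbf X-\mathbf Y$ and $Q\mathbf Z=(\mathbf I-\mathbf Y\mathbf Y^\dagger)\mathbf Z(\mathbf I-\mathbf Y^\dagger\mathbf Y)$.

**Lemma 11.** *Let $y_j$ be the nonzero singular values of $\mathbf Y$. Under Assumption 1, every $\mathbf W\in\partial\phi(\mathbf X)$ satisfies*

$$\langle\mathbf W,\mathbf D\rangle\ge\|Q\mathbf D\|_*-\Big(\sum\nolimits_j\kappa'(y_j)^2\Big)^{1/2}\|\mathbf D\|_F-\|\mathbf D\|_F^2/\theta .$$

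*Proof.* The function $\kappa(|t|)+t^2/(2\theta)$ is even and convex. A sum of such a function over the singular values is convex (Lewis, 1995). So $\phi+\|\cdot\|_F^2/(2\theta)$ is convex, and

$$\langle\mathbf W-\mathbf W',\mathbf D\rangle\ge-\|\mathbf D\|_F^2/\theta\qquad\text{for all }\mathbf W'\in\partial\phi(\mathbf Y).$$

Let $\mathbf U\operatorname{Diag}(y_j)\mathbf V^\top$ and $\mathbf U'\boldsymbol\Sigma'\mathbf V'^\top$ be compact SVDs of $\mathbf Y$ and $Q\mathbf D$. The choice $\mathbf W'=\mathbf U\operatorname{Diag}(\kappa'(y_j))\mathbf V^\top+\mathbf U'\mathbf V'^\top$ proves the claim. ∎

*Proof of Theorem 3.* Let $Y\in\mathbb B$ be a reference tensor, and define $\nu_Y$ and $b_Y$ from it. Take $X\in\mathbb B$ and $D=X-Y$. Every element of $N_{\mathbb B}(X)$ has a nonnegative inner product with $D$. Summing Lemma 11 over $\mathbb S$ and using $2M\lambda/\theta\le1/8$, we get

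$$\eta(X)\|D\|_F\ge\langle\nabla f(X),D\rangle+\lambda\nu_Y(D)-\lambda b_Y\|D\|_F-\tfrac18\|D\|_F^2 .\tag{8}$$

Now take $Y=X^*$. By (3) and Lemma 2,

$$\langle\nabla f(X),D\rangle\ge\tfrac34\|D\|_F^2-K\Lambda\nu(D)-K\rho^2 .$$

Since $\lambda\ge K_0\Lambda$, it follows that $\frac12\|D\|_F^2\le(\eta(X)+\lambda b)\|D\|_F+K\rho^2$. Solving this inequality proves the theorem. ∎

### A.4 Theorem 4

#### A.4.1 Auxiliary Lemmas

**Lemma 12.** *Suppose that the nonzero singular values of $\mathbf Y$ are at least $2\tau>0$. Then*

$$\|Q\mathbf D\|_*\le\|\mathbf D\|_F^2/\tau+\sum\nolimits_{j:\,\sigma_j(\mathbf X)\le\tau}\sigma_j(\mathbf X).$$

*If also $\operatorname{rank}\mathbf X\le\operatorname{rank}\mathbf Y$, then $\|Q\mathbf D\|_*\le2\|\mathbf D\|_F^2/\tau$.*

*Proof.* Split the SVD as $\mathbf X=\mathbf X_++\mathbf X_-$, where $\mathbf X_+$ contains the singular values above $\tau$. Since $\mathbf X_+=\mathbf X\mathbf X_+^\dagger\mathbf X$, we have $Q\mathbf X_+=Q(\mathbf D\mathbf X_+^\dagger\mathbf D)$. Its nuclear norm is at most $\|\mathbf D\|_F^2/\tau$. As $Q\mathbf D=Q\mathbf X$, the first claim follows.

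Under the rank condition, each nonzero $\sigma_j(\mathbf X)\le\tau$ satisfies $\sigma_j(\mathbf X)\le(\sigma_j(\mathbf Y)-\sigma_j(\mathbf X))^2/\tau$. Now use Mirsky's inequality $\sum_j(\sigma_j(\mathbf X)-\sigma_j(\mathbf Y))^2\le\|\mathbf D\|_F^2$. ∎

Put $\zeta=\sqrt{\beta n/N}$. Call a tensor *flat* if, in every mode $j$ with at most one exception, it is fixed by a matrix whose rows have norm at most $2\sqrt{\beta_j/I_j}$.

**Lemma 13.** *Let $Z$ be a sum of at most $M+1$ flat tensors, each of Frobenius norm at most $\|Z\|_F$. Then, for every $G$,*

$$\|Z\|_{\max}\le K\zeta\|Z\|_F,\qquad\|G\circ Z\|_\diamond\le K\zeta\|G\|_\diamond\|Z\|_F .$$

*In particular, this holds for every $Z\in\mathbb T$.*

*Proof.* It suffices to treat one flat tensor $Z$. For any $S$, we have $Z_{\langle S\rangle}=\mathbf AZ_{\langle S\rangle}\mathbf B^\top$. Here $\mathbf A$ and $\mathbf B$ are Kronecker products of the given matrices, with the identity in the exceptional mode. Put $\mathbf A'=\mathbf AZ_{\langle S\rangle}$. The product of the largest row norms of $\mathbf A'$ and $\mathbf B$ is at most $2^M\zeta\|Z\|_F$. This proves the first bound.

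Let $\mathbf a_l$ and $\mathbf b_l$ be the columns of $\mathbf A'$ and $\mathbf B$. For unit vectors $\mathbf u$ and $\mathbf v$, the Cauchy–Schwarz inequality gives

$$\mathbf u^\top(G\circ Z)_{\langle S\rangle}\mathbf v=\sum_l(\mathbf u\circ\mathbf a_l)^\top G_{\langle S\rangle}(\mathbf v\circ\mathbf b_l)\le2^M\zeta\|G\|_S\|Z\|_F .$$

This proves the second bound. The last claim follows from Proposition 1(c). ∎

#### A.4.2 Proof of Theorem 4

Assumption 1 and $\kappa'(s/2)=0$ imply $s\ge2\theta$. Also, $s\le\|X^*\|_F\le C\sqrt N/2$. Together with (4) and Assumption 2, this gives

$$\frac{\Lambda}{s}\le\frac1{K_0^2},\qquad\sqrt{\beta n}\,\rho\le\frac s{\sqrt{K_0}},\qquad\zeta\rho\le\frac s{\sqrt{K_0N}},\qquad\gamma\zeta\rho\le\Lambda .\tag{9}$$

By Lemma 13, $\|\Pi e_\omega\|_F\le K\zeta$ for every coordinate tensor $e_\omega$. Apply (T3) to $\sum_\omega E_\omega(\Pi e_\omega)(\Pi e_\omega)^\top$, with $B,v\le K\zeta^2/p\le K/(K_0\mathrm{df})$. Since $\log N\le M\,\mathrm{df}$, with high probability

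$$|\langle E\circ A,A'\rangle|\le\varepsilon_0\|A\|_F\|A'\|_F\quad\text{for all }A,A'\in\mathbb T,\qquad\varepsilon_0=K\sqrt{\frac{\log N}{K_0\,\mathrm{df}}}\le\frac14 .\tag{10}$$

We work on the event where (10) and the conclusions of Lemmas 2 and 10 hold. Let $\hat X$ be any minimizer of $f$ over the compact set $\mathbb M\cap\mathbb B$. Put $\Delta=\hat X-X^*$ and $\delta=\|\Delta\|_F$.

**Part 1: $\hat X$ is close to $X^*$.** Lemma 12 gives $\nu(\Delta)\le K\delta^2/s$. By (3) and Lemma 2,

$$0\ge f(\hat X)-f(X^*)\ge\big(\tfrac14-K\Lambda/s\big)\delta^2-K\rho^2 .$$

Hence $\delta\le K\rho\le s/(2\sqrt n)$ by (9). By Weyl's inequality, $\hat X$ has ranks exactly $k_S$, with nonzero singular values at least $s/2$. It is thus a valid reference tensor, and we mark the objects defined from it with a hat.

Let $A$ be a member of $\mathbb S$ or the complement of one. The projectors $\mathbf P_A$ and $\hat{\mathbf P}_A$ have equal rank, so

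$$\|\mathbf P_A-\hat{\mathbf P}_A\|_F=\sqrt2\,\big\|(\mathbf I-\hat{\mathbf P}_A)X^*_{\langle A\rangle}(X^*_{\langle A\rangle})^\dagger\big\|_F\le\sqrt2\,\delta/s .$$

In particular, the rows of $\hat{\mathbf P}_i$ have norm at most $2\sqrt{\beta_i/I_i}$. Using $\|\mathbf A\mathbf B\|_*\le\|\mathbf A\|_F\|\mathbf B\|_F$, we also get

$$|\nu(D)-\hat\nu(D)|\le K\delta\|D\|_F/s\qquad\text{for all }D.\tag{11}$$

**Part 2: the gradient at $\hat X$.** By telescoping,

$$\Delta=\hat P_1\cdots\hat P_M\Delta-\sum_i\hat P_1\cdots\hat P_{i-1}(I-\hat P_i)X^* .$$

The $i$th summand is fixed by $\hat P_j$ for $j<i$ and by $P_j$ for $j>i$. Its norm is at most $\delta$, because $(I-\hat P_i)X^*=-(I-\hat P_i)\Delta$. So Lemma 13 applies to $\Delta$. With (9), it gives

$$\|\Delta\|_{\max}\le K\zeta\rho\le\frac s{2\sqrt N}\le\frac C4,\qquad\|E\circ\Delta\|_\diamond\le K\gamma\zeta\rho\le K\Lambda .$$

Thus $\hat X$ is interior to $\mathbb B$. It is therefore a local minimizer of $f$ on each subspace in Proposition 1(b), taken with $Y=\hat X$. Hence $\nabla f(\hat X)$ is orthogonal to $\hat{\mathbb T}$. By (3) and Proposition 1(a), every $D$ satisfies

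$$|\langle\nabla f(\hat X),D\rangle|\le\big(\delta+\|E\circ\Delta\|_\diamond+\|\Xi\|_\diamond\big)\hat\nu(D)\le K\Lambda\hat\nu(D).\tag{12}$$

**Part 3: local strong convexity.** Let $\|D\|_F\le K\rho$, and put $D_1=\Pi D$ and $D_2=D-D_1$. Since $\langle D_1,D_2\rangle=0$,

$$\tfrac1p\|\Omega\circ D\|_F^2\ge\tfrac1p\|\Omega\circ D_1\|_F^2+2\langle E\circ D_1,D_2\rangle\ge\tfrac12\|D_1\|_F^2-K\gamma\zeta\|D\|_F\,\nu(D).$$

The second inequality uses (10), Lemma 13 and Proposition 1(a). That proposition also gives $\|D_1\|_F^2\ge\|D\|_F^2-\|D\|_F\nu(D)$. By (9), $(1+\gamma\zeta)\rho\le2\Lambda$. Using (11) and $\delta\le K\rho$, we conclude that

$$\tfrac1p\|\Omega\circ D\|_F^2\ge\big(\tfrac12-K\Lambda/s\big)\|D\|_F^2-K\Lambda\hat\nu(D).\tag{13}$$

**Part 4: claims (a) and (b).** Let $X\in\mathbb B$ and $D=X-\hat X$. As $b=0$, Theorem 3 and Part 1 give $\|D\|_F\le K\rho+2\eta(X)$. This proves (b) when $\eta(X)\ge\rho$.

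Otherwise $\|D\|_F\le K\rho$. Apply (8) with $Y=\hat X$, for which $b_Y=0$. We have $\langle\nabla f(X),D\rangle=\langle\nabla f(\hat X),D\rangle+\frac1p\|\Omega\circ D\|_F^2$. So (12) and (13) yield

$$\eta(X)\|D\|_F\ge\big(\tfrac38-K\Lambda/s\big)\|D\|_F^2+(\lambda-K\Lambda)\hat\nu(D)\ge\tfrac14\|D\|_F^2 .$$

This proves (b).

By compactness, (2) has a minimizer, and hence a critical point. By (b), every critical point equals $\hat X$. Since $\hat X$ was an arbitrary rank-constrained minimizer, that minimizer is unique as well. This proves (a).

**Part 5: claim (c).** The entrywise bound was proved in Part 2. For $A\in\mathbb T$ of unit norm, (3) gives

$$\langle\Delta-\Xi,A\rangle=\langle\nabla f(\hat X),A\rangle-\langle E\circ A,\Pi\Delta\rangle-\langle E\circ A,\Delta-\Pi\Delta\rangle .$$

We bound the three terms in absolute value.

- Since $\nu(A)=0$, (11) and (12) bound the first by $K\Lambda\delta/s$.
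- By (10), the second is at most $\varepsilon_0\delta$.
- By Lemma 13 and Proposition 1(a), the third is at most $K\gamma\zeta\nu(\Delta)\le K\Lambda\delta/s$.

Also, $\|\Delta-\Pi\Delta\|_F\le\nu(\Delta)\le K\Lambda\delta/s$. Therefore

$$\|\Delta-\Pi\Xi\|_F\le(\varepsilon_0+K\Lambda/s)\,\delta\le\delta/2 .\tag{14}$$

Conditionally on $\Omega$, the tensor $\Pi\Xi$ is centered Gaussian on $\mathbb T$. By (10), the eigenvalues of its covariance lie between $(1-\varepsilon_0)\sigma^2/p$ and $(1+\varepsilon_0)\sigma^2/p$. Gaussian concentration gives, with high probability,

$$\big|\,\|\Pi\Xi\|_F-\sigma\sqrt{\mathrm{df}/p}\,\big|\le K\sigma\sqrt{\log N/p}.$$

By (14), $\delta\le2\|\Pi\Xi\|_F\le K\sigma\sqrt{\mathrm{df}/p}$. Substituting this into (14) and combining with the last display proves (c). ∎

### A.5 Corollary 5

Proposition 1(d) gives $\gamma\le2\sqrt{2k_L}\,\gamma_L$. Hence

$$\frac\Lambda s=\frac{\chi\gamma}{\sqrt N}\le3\Big(\sqrt{\frac{\chi^2k_Ld_L}m}+\frac{\chi\sqrt{k_LN\log N}}m\Big).$$

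For large $K_1$, the right side is at most $1/(2K_0^2)$, so Assumption 2 holds. Condition (4) is part of (5). Both conditions are preserved when $\sigma$ decreases. The last claim follows from the display and $\mathrm{df}\ge n$. ∎

### A.6 Theorem 6

The number of observed entries with $|\xi_\omega|\ge\sigma$ is binomial with mean above $m/4$. The number with $|\xi_\omega|\ge\sigma\sqrt{\log m}$ is binomial with mean tending to infinity. With probability tending to one, the first count is at least $m/8$, the second is positive, and the bounds of Lemma 10 hold. This event does not depend on the penalty.

Suppose that (i) fails, and let $X$ be critical with $\|X-X^*\|_{\max}<1$. Put $G=\Omega\circ(O-X)$. We may assume $\sigma\ge2$, so $|G_\omega|\ge|\xi_\omega|/2$ on the entries just counted. Since $m\ge n\ge N^{1/M}$,

$$\|G\|_F\ge\sigma\sqrt{m/32},\qquad\|G\|_{\max}\ge\tfrac12\sigma\sqrt{\log N/M}.\tag{15}$$

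The point $X$ is interior to $\mathbb B$, so $G=p\lambda\sum_SW_S$ with $\|W_S\|_S\le1$. These tensors satisfy $\|W_S\|_{\max}\le1$ and $\|W_S\|_F\le\sqrt{N/d_S}$. Put $h=\sqrt{pd}+\sqrt{\log N}$. Then (15) implies $p\lambda\ge c_1\sigma h$, where $c_1>0$ depends only on $M$.

The upper bound on $m$ implies $m\le2c\sigma^2d$ or $m\le2c\sigma\sqrt{N\log N}$. In either case $p\sqrt N\le\sqrt{2c}\,\sigma h$. Choose $L\in\mathbb S$ with $d_L=d$. For $0\le t\le c$, Lemma 10 and $\sigma\ge1/c$ give

$$\|\Omega\circ(X^*+t\xi)\|_L\le p\sqrt N+K(1+t\sigma)h\le(\sqrt{2c}+2Kc)\,\sigma h .$$

For small $c$, this is at most $p\lambda$. The set $\partial\phi(0)$ is the unit ball of the spectral norm. So zero is critical for these data, with zero subgradients for the unfoldings other than $L$. This is (ii). ∎

### A.7 Corollary 7

By the proof of Lemma 11 and Assumption 2, $F+\frac14\|\cdot\|_F^2$ is convex. So the subproblems are strongly convex. The subgradient inequality and Theorem 4(b) give

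$$F(X)-F(\hat X)\le\eta(X)\|X-\hat X\|_F+\tfrac14\|X-\hat X\|_F^2\le K\eta(X)^2 .$$

Put $r_t=F(X_t)-F(\hat X)\ge0$. Optimality of $X_{t+1}$ gives

$$\eta(X_{t+1})^2\le\|X_{t+1}-X_t\|_F^2\le2(r_t-r_{t+1}).$$

Hence $r_{t+1}\le K(r_t-r_{t+1})$, so $r_t$ decreases geometrically. Finally, Theorem 4(b) gives $\|X_{t+1}-\hat X\|_F^2\le Kr_t$. ∎

### A.8 Proposition 8

Put $\tau=4\theta$. The proof of Theorem 4 uses the penalty only through $s\ge2\theta$ and through Lemma 11 at the references $X^*$ and $\hat X$. Their nonzero singular values are at least $s/2\ge2\tau$. It therefore suffices to prove, for such $\mathbf Y$ and all $\mathbf W\in\partial\phi(\mathbf X)$, that

$$\langle\mathbf W,\mathbf D\rangle\ge\|Q\mathbf D\|_*-4\|\mathbf D\|_F^2/\tau .\tag{16}$$

Take the SVD of $\mathbf X$ that defines $\mathbf W$, and let $J=\{j:\sigma_j\le\tau\}$. Then $w_j=0$ outside $J$. On $J$, we have $|w_j|\le1$, $w_j\sigma_j\ge\sigma_j-\sigma_j^2/\tau$ and $\sigma_j\le|\sigma_j-\sigma_j(\mathbf Y)|$. Mirsky's inequality and Lemma 12 give

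$$\langle\mathbf W,\mathbf X\rangle\ge\|Q\mathbf D\|_*-2\|\mathbf D\|_F^2/\tau .$$

Let $x=\|\mathbf U_J^\top\mathbf Y\|_F$ and $y=\|\mathbf Y\mathbf V_J\|_F$. The identity

$$\mathbf U_J^\top\mathbf Y=(\boldsymbol\Sigma_J\mathbf V_J^\top-\mathbf U_J^\top\mathbf D)\,\mathbf Y^\dagger\mathbf Y$$

and the bound $\|\mathbf Y^\dagger\mathbf Y\mathbf V_J\|_F\le y/(2\tau)$ give $x\le y/2+\|\mathbf D\|_F$. Symmetrically, $y\le x/2+\|\mathbf D\|_F$. So $x,y\le2\|\mathbf D\|_F$, and

$$\langle\mathbf W,\mathbf Y\rangle\le\|\mathbf U_J^\top\mathbf Y\mathbf Y^\dagger\mathbf Y\mathbf V_J\|_*\le\frac{xy}{2\tau}\le\frac{2\|\mathbf D\|_F^2}\tau .$$

Subtracting proves (16). ∎

### A.9 Proposition 9

Here $m\ge\log N\to\infty$, so the first bound in (15) remains valid. Suppose that both (i) and (ii) fail. Zero is not critical for some $t\le c$. As in Appendix A.6, every $S\in\mathbb S$ must then satisfy

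$$p\lambda_S<\|\Omega\circ(X^*+t\xi)\|_S\le p\sqrt N+Kc\sigma\big(\sqrt{pd_S}+\sqrt{\log N}\big).$$

The failure of (i) gives $G=p\sum_S\lambda_SW_S$. Using $N\log N/d\le m\le c\sigma^2d$, we obtain

$$\sigma\sqrt{m/32}\le\sum_Sp\lambda_S\sqrt{N/d_S}\le K\big(m/\sqrt d+c\sigma\sqrt m\big)\le K\sqrt c\,\sigma\sqrt m .$$

This is impossible for small $c$. ∎
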